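# THE PRICE OF NODE-WISE CONVEXITY IN TREE-SPARSE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a tree-sparse convex program with incoming control, the cost terms of $s$ sibling nodes share an $n$-dimensional state and need not be convex individually. Steinbach's conversion to outgoing control makes all node costs convex by moving the $s$ controls to the parent. We ask how many parent variables are needed if the tree is kept, no global constraints are added, and arbitrary convex node costs are allowed. Suppose that the state lies in the unit cube, that the terms have positive definite control Hessians and uniformly bounded reduced Hessians, and that the total reduced Hessian has at most $r$ eigenvalues below a fixed $\mu\le 1/8$. For scalar controls and $1\le r\le n/2$, the worst-case number has order $\min(s,\varepsilon^{-r/2})$ at accuracy $\varepsilon$, and it is $n+s-1$ for exact conversion. For $r=0$, exact conversion is possible with a number of variables independent of $s$.

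## 0. INTRODUCTION

Steinbach [11] formulates convex programs on trees in three ways: with incoming control, with outgoing control, and with implicit dynamics. He shows that the formulations can be transformed into each other and finds the incoming form to be slightly finer than the outgoing one. This paper measures the difference.

Only one of his transformations enlarges nodes by more than a constant factor. To pass from incoming to outgoing control, [11, Theorem 3] collects the controls of all $s$ successors in their parent. A two-stage problem thereby acquires a root block whose order grows with the tree. Passing a copy of the parent state to each successor would keep the blocks small. But the outgoing and implicit objectives are separable by nodes, so each node cost must be convex, whereas incoming control requires only a sum over the siblings and their parent to be convex.

We determine how far the transformation can be improved on the given tree, admitting arbitrary new variables and arbitrary convex node costs. Under the curvature bounds of §1.1, the answer depends on the number $r$ of directions in which the reduced objective may be nearly flat. With scalar controls and states in $[0,1]^n$, the worst-case number of parent variables is as follows.

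| | accuracy $\varepsilon\in(0,1]$ | exact |
|---|---|---|
| $r=0$ | $\Theta(1)$ | $\Theta(1)$ |
| $1\le r\le n/2$ | $\Theta(\min(s,\varepsilon^{-r/2}))$ | $n+s-1$ |

The constants depend only on $n$ and on the flatness threshold $\mu\le1/8$. For $r>n/2$ our bounds on the exponent of $\varepsilon$ do not meet.

The closest earlier work is that of Griewank and Toint [6], who obtain locally convex decompositions without new variables. Discretizing the state gives a global approximation with $O(\varepsilon^{-n/2})$ variables. We know of no published lower bound on the number of shared variables in this setting.

Section 1 fixes the problem class. Lower bounds are proved in Section 2, and the approximate and exact constructions follow in Sections 3 and 4. Section 5 relates them to other work, and Section 6 lists open questions.

## 1. PRELIMINARIES

**1.1. Incoming Control.** The objective in [11, §2.2] is $\sum_j[\phi_{ij}(x_i,u_j)+\phi_j(x_j)]$, where $i$ is the parent of $j$. Group its terms by the state they contain. Distinct groups share no variable, so the objective is convex if and only if every group is. We therefore study one group, on a root with $s\ge2$ leaves:

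$$f(x,u)=\phi_0(x)+\sum_{k=1}^s p_k\phi_k(x,u_k),\qquad p_k>0,\quad\sum_{k=1}^s p_k=1.\tag{1}$$

The functions $\phi_k$ are $C^2$ on the whole space. The domain of interest is $\Omega:=X\times U$, where $X:=[0,1]^n$ and $U$ is a box, possibly unbounded. Norms are Euclidean or spectral, and $^*$ denotes transposition.

*Regularity assumptions.* Let $0\le r\le n$ and $\mu>0$. The class $\mathcal P(n,r,\mu)$ consists of the objectives (1) that satisfy the following conditions everywhere.

- **(C1)** $\nabla^2_{uu}\phi_k>0$ for $k\ge1$. Thus the reduced Hessians $H_k:=\nabla^2_{xx}\phi_k-\nabla^2_{xu}\phi_k(\nabla^2_{uu}\phi_k)^{-1}\nabla^2_{ux}\phi_k$ exist.
- **(C2)** $\|\nabla^2\phi_0\|\le1$ and $\|H_k\|\le1$ for $k\ge1$.
- **(C3)** $H:=\nabla^2\phi_0+\sum_k p_kH_k$ is positive semidefinite and has at most $r$ eigenvalues smaller than $\mu$.

The matrix $p_kH_k$ is what leaf $k$ adds to the root block when its control is eliminated. Under (C1), the condition $H\ge0$ is equivalent to convexity of $f$. The flat directions may vary with $(x,u)$.

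**Lemma 1.** *Given $(a,u)$, let $q_k:=\nabla_u\phi_k(a,u_k)$. The minimum*

$$Q_k(x):=\min_v\,[\phi_k(x,v)-q_k^*v]$$

*is attained at a unique point $v(x)$, with $v(a)=u_k$. The function $Q_k$ is $C^2$, and $\nabla^2Q_k(x)=H_k(x,v(x))$.*

*Proof.* By (C1) and (C2), $\phi_k+\frac12|x|^2$ is convex. By (C1), every $q'$ near $q_k$ is a value of $\nabla_u\phi_k(a,\cdot)$. The corresponding tangent plane shows that $\phi_k(x,v)-q'^*v$ is bounded below in $v$ for each $x$. Hence $\phi_k(x,v)-q_k^*v$ is coercive in $v$. It is also strictly convex in $v$, and the implicit function theorem gives the rest. □

We call $Q_k$ a *recourse function* of leaf $k$. With $Q:=\phi_0+\sum_k p_kQ_k$, the *gap function* of $(a,u)$ is

$$F(x):=Q(x)-Q(a)-\nabla Q(a)^*(x-a).\tag{2}$$

Its Hessian at any point is a value of $H$. Thus $F$ is convex and nonnegative, and $\|\nabla^2F\|\le2$.

**1.2. Reformulations.** A *reformulation* of $f$ with *dimension* $d$ and *accuracy* $\varepsilon\ge0$ consists of an affine map $\Pi:\mathbb R^d\to\mathbb R^n$ and convex functions $\psi_0,\dots,\psi_s$ with values in $\mathbb R\cup\{+\infty\}$, such that

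$$\hat f(x,u):=\inf_{z,w}\Big\{\psi_0(z)+\sum_{k=1}^s\psi_k(z,u_k,w_k):\ \Pi z=x\Big\}\tag{3}$$

satisfies $|\hat f-f|\le\varepsilon$ on $\Omega$. It is *exact* if $\varepsilon=0$. The leaf variables $w_k$ may have any dimension. Note that $\Pi$ must be onto, so $d\ge n$.

This covers every outgoing or implicit program on the same tree, without global constraints, in which $x$ is an affine function of the root variables and $u_k$ is an affine function of the variables of the root and leaf $k$. Dynamics and local constraints are absorbed into the $\psi_k$. Conversely, (3) takes the outgoing form when $z$ is the root control and each leaf receives a copy of it as its state.

Since (3) reproduces $f$ as a function, the original constraints can be imposed afterwards. On a multistage tree the groups are converted separately, and their errors add up.

The construction of [11, Theorem 3] takes $z=(x,u)$. One control can be saved by placing $u_s$ and all of $f$ in the last leaf. For scalar controls this is an exact reformulation of dimension $n+s-1$.

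**1.3. Tools.** We use four classical facts.

- *Warren's theorem* [13]. Any $m\ge\nu$ real polynomials of degree at most two in $\nu$ variables attain at most $(8em/\nu)^\nu$ sign vectors in $\{\pm1\}^m$.
- *Dimension of images* [4, §2.8]. The closure of a polynomial image of $\mathbb R^\nu$ is semialgebraic of dimension at most $\nu$.
- *John's theorem* [7]. A nonempty compact convex set in $\mathbb R^n$ contains a possibly degenerate ellipsoid whose $n$-fold dilation about its center covers the set.
- *Bernstein's inequality* [10]. A bounded function $g$ has *bandwidth* $\nu$ if its Fourier transform is supported in the ball of radius $\nu$ about the origin. Its first partial derivatives then have bandwidth $\nu$ and are bounded by $\nu\sup|g|$. Bandwidths add under multiplication.

## 2. LOWER BOUNDS

**2.1. The Example.** Let $1\le r\le n/2$, and write $x=(x',x'',x''')\in\mathbb R^r\times\mathbb R^r\times\mathbb R^{n-2r}$. For an integer $K\ge1$ let $\Gamma:=\{1/K,2/K,\dots,1\}^r$ and $N:=K^r$. Fix a smooth $\beta:\mathbb R^{2r}\to[0,1]$ with $\beta(0)=1$ and support in the open ball of radius $1/2$. Choose $\gamma\in(0,1]$ with $\gamma\|\nabla^2\beta\|\le1/4$ everywhere.

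An array of numbers $h_k(\xi,\eta)$, with $\xi,\eta\in\Gamma$ and $1\le k\le s$, is *admissible* if

$$|h_k(\xi,\eta)|\le\gamma K^{-2},\qquad\sum_k h_k(\xi,\eta)=0.$$

Extend it by $h_k(x',x''):=\sum_{\xi,\eta}h_k(\xi,\eta)\,\beta(K(x'-\xi,x''-\eta))$. The summands have disjoint supports, so $\|\nabla^2h_k\|\le1/4$. Moreover $\sum_k h_k=0$.

For $\varepsilon>0$ let $\rho(t):=\varepsilon\log(1+e^{t/\varepsilon})$. Take $p_k:=1/s$, $U:=[-n,n]^s$, and

$$\phi_0:=\tfrac14(|x'|^2+|x'''|^2),\qquad\phi_k:=\rho(u_k-g_k(x)),\qquad g_k:=\tfrac14(|x'|^2-|x''|^2)+h_k.\tag{4}$$

**Lemma 2.** *The objective defined by (4) belongs to $\mathcal P(n,r,1/8)$.*

*Proof.* Condition (C1) holds because $\rho''>0$. A direct calculation gives $H_k=-q_k\nabla^2g_k$, where $q_k=\rho'(u_k-g_k(x))\in(0,1)$. This proves (C2).

Let $\alpha$ be the mean of the $q_k$. Then $H=\frac12\operatorname{Diag}((1-\alpha)I,\alpha I,I)-E$, where

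$$E=\frac1s\sum_k q_k\nabla^2h_k=-\frac1s\sum_k(1-q_k)\nabla^2h_k.$$

The two expressions show that $\|E\|\le\frac14\min(\alpha,1-\alpha)$. Hence $H\ge\frac14\operatorname{Diag}((1-\alpha)I,\alpha I,I)$, which implies (C3). □

**2.2. Multipliers.** Over each grid point, $f$ has a point of near contact with two different affine minorants. One depends only on $\xi$, the other only on $\eta$. A reformulation must be consistent with both.

**Lemma 3.** *Suppose that (4) has a reformulation of dimension $d$ and accuracy $\varepsilon$. Then there are points $z_{\xi\eta}\in\mathbb R^d$ with $\Pi z_{\xi\eta}=(\xi,\eta,0)$, and affine functions $b_{\xi k},b'_{\eta k}$ on $\mathbb R^d$, such that*

$$\sum_{k=1}^s\big|h_k(\xi,\eta)-b_{\xi k}(z_{\xi\eta})-b'_{\eta k}(z_{\xi\eta})\big|\le8s\varepsilon\qquad\forall\,\xi,\eta\in\Gamma.\tag{5}$$

*Proof.* Let $v_{\xi\eta}\in\Omega$ have state $x=(\xi,\eta,0)$ and controls $u_k=g_k(x)$. For each such point $v$, fix variables $z_v,w_v$ in (3) with total cost at most $f(v)+2\varepsilon$. Denote the resulting node costs by $\psi_k(v)$.

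Let $\ell=\ell_0(x)+\sum_k\ell_k(u_k)$ be affine with $\ell\le f$, and let $Z$ be a set of these points on which $f-\ell\le\varepsilon$. Put $e_k(v):=\psi_k(v)-\ell_k(v)$ for $0\le k\le s$. Then $\sum_k e_k(v)\le3\varepsilon$ on $Z$.

Consider probability vectors $\lambda^0,\dots,\lambda^s$ on $Z$ under which $z_v$ has one and the same mean $\bar z$. Assign $\bar z$ to the root, and average the variables of leaf $k$ with the weights $\lambda^k$. The result represents a point of the box $\Omega$. Convexity of the $\psi_k$ and the inequality $\hat f\ge\ell-\varepsilon$ give

$$\sum_{k=0}^s\sum_{v\in Z}\lambda^k_v\,e_k(v)\ge-\varepsilon.$$

Minimizing the left side over $\lambda$ and $\bar z$ is a feasible and bounded linear program. Its dual solution consists of affine functions $A_k$ such that $A_k(z_v)\le e_k(v)$ on $Z$ and $\sum_k A_k$ is a constant not less than $-\varepsilon$. Therefore

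$$\sum_{k=0}^s|e_k(v)-A_k(z_v)|\le4\varepsilon\qquad\forall v\in Z.\tag{6}$$

Since $\rho(t)\ge\max(0,t)$ and $\sum_k h_k=0$, both

$$\ell_\xi:=\tfrac14(2\xi^*x'-|\xi|^2)\qquad\text{and}\qquad\ell'_\eta:=\tfrac14(2\eta^*x''-|\eta|^2)+\frac1s\sum_k u_k$$

are minorants of $f$. At $v_{\xi\eta}$ both equal $\frac14|\xi|^2=f(v_{\xi\eta})-\varepsilon\log2$.

Apply (6) to $\ell_\xi$ on the points with fixed $\xi$, and to $\ell'_\eta$ on the points with fixed $\eta$. This gives affine functions $A_{\xi k}$ and $A'_{\eta k}$. Subtraction cancels the unknown node costs and leaves

$$\sum_{k=1}^s\Big|\frac1s\,g_k(\xi,\eta,0)-A_{\xi k}(z_{\xi\eta})+A'_{\eta k}(z_{\xi\eta})\Big|\le8\varepsilon.$$

Take $b_{\xi k}:=sA_{\xi k}-\frac14|\xi|^2$ and $b'_{\eta k}:=\frac14|\eta|^2-sA'_{\eta k}$. □

**2.3. Counting.** For small $d$, most arrays violate (5).

**Theorem 1.** *Let $1\le r\le n/2$ and $s\ge2$. Consider objectives in $\mathcal P(n,r,1/8)$ with $s$ scalar controls.*

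*(a) For every $\varepsilon>0$ there is one whose reformulations of accuracy $\varepsilon$ all have dimension at least $c\min(s,\varepsilon^{-r/2})$. Here $c>0$ depends only on $r$.*

*(b) There is one whose exact reformulations all have dimension at least $n+s-1$.*

*Proof.* A reformulation can be padded with unused variables, so it suffices to exclude one value of $d$ in each case.

(a) Let $t:=\lfloor s/2\rfloor$, $K:=\lfloor(\gamma/(200\varepsilon))^{1/2}\rfloor$, $N:=K^r$, and $d:=\lfloor\min(t,N)/160\rfloor$. If $d=0$, the assertion is trivial for small $c$. Assume $d\ge1$.

Choose the $m:=tN^2$ entries $h_k(\xi,\eta)$ with $k\le t$ freely from $\{\pm\gamma K^{-2}\}$. Put $h_{t+k}:=-h_k$, and put $h_s:=0$ if $s$ is odd. All these $2^m$ arrays are admissible.

The $m$ expressions $b_{\xi k}(z_{\xi\eta})+b'_{\eta k}(z_{\xi\eta})$ with $k\le t$ are quadratic polynomials in the coordinates of the points and the coefficients of the affine functions. The number of variables is

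$$\nu=N^2d+2Nt(d+1)\le m/32.$$

By Warren's theorem they attain at most $(256e)^{m/32}<2^{0.3m}$ sign vectors.

Suppose that an array satisfies (5). A polynomial that vanishes or has the wrong sign contributes at least $\gamma K^{-2}\ge200\varepsilon$ to the sum in (5). At each grid point this can happen at most $s/25\le t/8$ times. A small perturbation of the variables removes the zeros and keeps the correct signs. So the sign vector of the array is within Hamming distance $m/8$ of an attained sign vector.

A Hamming ball of that radius has at most $2^{0.55m}$ elements. Hence fewer than $2^{0.85m}$ arrays satisfy (5). By Lemma 3, any other array defines an objective that needs dimension greater than $d$.

(b) Let $d:=n+s-2$, and choose $K$ so that $N>2s(d+1)$. Since $\Pi$ is onto, an affine change of root variables makes it the projection on the first $n$ coordinates. The arrays $b_{\xi k}(z_{\xi\eta})+b'_{\eta k}(z_{\xi\eta})$ then form a polynomial image of a space of dimension

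$$N^2(d-n)+2Ns(d+1)<(s-1)N^2.$$

The admissible arrays form a set of dimension $(s-1)N^2$. One of them therefore has a positive distance $\Delta$ from the image in the maximum norm. Use it in (4) with $\varepsilon<\Delta/(8s)$. An exact reformulation also has accuracy $\varepsilon$, so one of dimension $d$ would contradict Lemma 3. □

## 3. APPROXIMATE REFORMULATION

**3.1. Liftings.** A *lifting* is a map $\sigma:X\to\mathbb R^d$ whose first $n$ components are $x$. Let $\mathcal L$ be the linear span of its components and the constants. Both of our constructions use the following criterion.

**Lemma 4.** *Let $\theta_1,\dots,\theta_s:X\to\mathbb R$. Suppose that for every $(a,u)\in\Omega$, with recourse functions $Q_k$ and gap function $F$, there are $R_k\in Q_k-\theta_k+\mathcal L$ such that*

$$R_k\ge0\quad(1\le k\le s),\qquad\sum_{k=1}^sp_kR_k\le F+\varepsilon\qquad\text{on }X.\tag{7}$$

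*Then $f$ has a reformulation of dimension $d$ and accuracy $\varepsilon$.*

*Proof.* Put $p_0:=1$ and $\theta_0:=-\sum_{k\ge1}p_k\theta_k$, and let $\Pi$ select the first $n$ coordinates. Define $\psi_k$ as the supremum of all affine functions $A$ with

$$A(\sigma(x),v)\le p_k[\phi_k(x,v)-\theta_k(x)]\qquad\forall x\in X,\ \forall v,$$

where $v$ is empty for $k=0$. These functions are convex, and the choice $z=\sigma(x)$ shows that $\hat f\le f$.

Fix $(a,u)$ and write $R_k=Q_k-\theta_k-A_k\circ\sigma$ with $A_k$ affine. Let

$$A_0(z):=Q(a)+\nabla Q(a)^*(\Pi z-a)-\varepsilon-\sum_{k\ge1}p_kA_k(z).$$

Then $\phi_0-\theta_0-A_0\circ\sigma=F+\varepsilon-\sum_k p_kR_k\ge0$, so $\psi_0\ge A_0$. For $k\ge1$, the inequalities $R_k\ge0$ and $\phi_k(x,v)\ge Q_k(x)+q_k^*v$ give $\psi_k(z,v)\ge p_k[A_k(z)+q_k^*v]$. Summation at any $z$ with $\Pi z=a$ yields

$$\hat f(a,u)\ge Q(a)+\sum_k p_kq_k^*u_k-\varepsilon=f(a,u)-\varepsilon.\qquad\square$$

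**3.2. Level Sets.** Condition (7) demands high accuracy only where $F$ is small. That region is thin.

**Lemma 5.** *Let $r<n$ and $\tau>0$. For every gap function $F$, the set $\{x\in X:F(x)\le\tau\}$ lies within distance $n\sqrt{2n\tau/\mu}$ of an $r$-dimensional affine subspace.*

*Proof.* Take the ellipsoid of John's theorem, and let $\varrho$ be its $(r+1)$-st largest semi-axis. The set lies within distance $n\varrho$ of the subspace through the center spanned by the first $r$ axes.

The set also contains an $(r+1)$-dimensional ball of radius $\varrho$. By (C3) and the minimax principle, the restriction of $F$ to this ball has Laplacian at least $\mu$. The mean of $F$ over the boundary sphere therefore exceeds its value at the center by at least $\mu\varrho^2/(2(r+1))$. Since $0\le F\le\tau$ on the ball, $\varrho^2\le2n\tau/\mu$. □

**3.3. The Construction.** Let $0<\varepsilon\le1$ and $\delta_l:=2^{-l}$. Let $L$ be the least integer with $n\delta_L^2\le\varepsilon/4$. At each level $l=1,\dots,L$, partition $X$ into dyadic cubes of side $\delta_l$, indexed by integer vectors. Put $R:=6n^2/\sqrt\mu$ and $M:=\lfloor n(1+2R)\rfloor+1$.

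Each set $I$ of $r$ coordinates defines a coloring of the cubes of a level. The color of a cube consists of its indices in $I$ and the residues modulo $M$ of its other indices.

For each level, each $I$ and each color, the lifting receives $n+1$ components. They vanish outside the cubes of that color. On such a cube, with center $m$, they equal $1$ and the coordinates of $x-m$. The dimension satisfies

$$d\le n+(n+1)\binom nrM^{n-r}\sum_{l=1}^L2^{lr}.\tag{8}$$

**Lemma 6.** *Let $F$ be a gap function, and let $g\in C^2$ satisfy $\|\nabla^2g\|\le1$. Then some $\hat g\in\mathcal L$ satisfies $|g-\hat g|\le(F+\varepsilon)/8$ on $X$.*

*Proof.* Call a cube of level $l$ *active* if it contains a point with $F\le16n\delta_l^2$. We first show that, at each level, some $I$ gives the active cubes distinct colors. This is clear if $r=n$.

If $r<n$, Lemma 5 places the points in question within distance $R\delta_l$ of an $r$-dimensional affine subspace. Choose $I$ to maximize the absolute value of the corresponding minor of a basis matrix of its direction space. By Cramer's rule, the subspace is a graph over the coordinates $I$ with slopes of absolute value at most one. If two active cubes have equal indices in $I$, their other indices therefore differ by at most $r(1+2R)+2R+1<M$. Thus active cubes of equal color coincide.

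Let $g_B$ be the linear Taylor polynomial of $g$ at the center of a cube $B$ of level $l$. Then $|g-g_B|\le n\delta_l^2/8$ on $B$. If $B'$ is the parent cube of $B$, it follows that $|g_B-g_{B'}|\le n\delta_l^2$ on $B$. For each active $B$, copy this difference by translation to all cubes of the color of $B$, and extend it by zero. Let $\hat g\in\mathcal L$ be $g_X$ plus the sum of all these functions.

Fix $x\in X$. Let $j$ be the largest level with $F(x)\le16n\delta_j^2$, or $j:=0$ if there is none. The cubes containing $x$ at levels $1,\dots,j$ are active. So the terms up to level $j$ telescope to $g_B(x)$, where $B$ is the cube of level $j$ containing $x$. Each later level $l$ contributes at most $n\delta_l^2$ in absolute value. Hence

$$|g(x)-\hat g(x)|\le\big(\tfrac18+\tfrac13\big)n\delta_j^2\le\tfrac12n\delta_j^2.$$

If $j=L$, this is at most $\varepsilon/8$. Otherwise $F(x)>4n\delta_j^2$, and it is at most $F(x)/8$. □

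**Theorem 2.** *Let $1\le r\le n$ and $0<\varepsilon\le1$. Every $f\in\mathcal P(n,r,\mu)$ has a reformulation of accuracy $\varepsilon$ and dimension at most $C\varepsilon^{-r/2}$, where $C$ depends only on $n$ and $\mu$.*

*Proof.* Lemma 6, applied to $Q_k$ and to $F/2$, gives $\hat Q_k,\hat F\in\mathcal L$ with

$$|Q_k-\hat Q_k|\le\tfrac18(F+\varepsilon),\qquad|F-\hat F|\le\tfrac14(F+\varepsilon).$$

Then $R_k:=Q_k-\hat Q_k+\frac12(\hat F+\varepsilon)$ lies between $\frac14(F+\varepsilon)$ and $\frac34(F+\varepsilon)$. Apply Lemma 4 with $\theta_k=0$, and use (8). □

**Corollary 1.** *Let $1\le r\le n/2$ and $\mu\le1/8$. For objectives in $\mathcal P(n,r,\mu)$ with $s\ge2$ scalar controls, the worst-case minimal dimension is $\Theta(\min(s,\varepsilon^{-r/2}))$ at accuracy $\varepsilon\in(0,1]$, with constants depending only on $n$ and $\mu$. At accuracy zero it equals $n+s-1$.*

*Proof.* Combine Theorems 1 and 2 with the exact reformulation of §1.2. □

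*Remarks.* For bounded $U$, Theorem 2 also holds with smooth node costs. The affine minorants in the proof of Lemma 4 sum to a tangent plane of $f$ lowered by $\varepsilon$. Finitely many of them therefore give accuracy $2\varepsilon$. Replacing their maxima by log-sum-exp approximations gives accuracy $3\varepsilon$.

The exponent in Theorem 2 need not be sharp for $r>n/2$. For $n=1$, choose $\theta_k$ with $\theta_k''(x)=\inf_vH_k(x,v)$ almost everywhere. Then $Q_k-\theta_k$ and $\phi_0+\sum_k p_k\theta_k$ are convex. Subtracting tangents at $a$ verifies (7) with $\sigma(x)=x$ and $\varepsilon=0$.

## 4. EXACT REFORMULATION

For $r=0$, the bound (8) is $O(\log(2/\varepsilon))$, since each level needs a bounded number of variables. To reach $\varepsilon=0$, infinitely many levels must share the same variables. The functions $\theta_k$ will absorb most of the interference between levels.

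**4.1. Approximation of Kernels.** A *kernel* is a real function $T(a,y)$ on $\mathbb R^n\times\mathbb R^n$ that satisfies $|T(a,y)|\le\frac12|y|^2$ and has Lipschitz constant $3\delta$ on $\mathbb R^n\times\{|y|\le\delta\}$ for every $\delta>0$. Throughout this section, $y=x-a$.

**Lemma 7.** *For each $n$ and $\eta>0$ there is a lifting with the following property. For every kernel $T$ there are $\theta:X\to\mathbb R$ and functions $\ell_a\in\mathcal L$, $a\in X$, such that*

$$|T(a,y)-\theta(x)-\ell_a(x)|\le5\eta|y|^2\qquad\forall\,a,x\in X.$$

*Proof.* Constants $C$ and $\Lambda$ depend only on $n$ and $\eta$. We use complex vectors with the bilinear product "$\cdot$" and take real parts at the end.

**(1) A single scale.** Let $\chi(t):=\max(0,1-|\log_2t|)$ and $\chi(0):=0$. Consider the scales $\delta=\sqrt n\,2^{-i}$, $i\ge0$. For $0<|y|\le\sqrt n$ we have $\sum_\delta\chi(|y|/\delta)=1$. The functions

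$$t_\delta(a,w):=\delta^{-2}\,T(\delta a,\delta w)\,\chi(|w|)$$

are bounded by $2$, are uniformly Lipschitz, and vanish unless $\frac12\le|w|\le2$.

Let $R:=\max(1,4/\eta)$. Extend $t_\delta$ periodically in $w$ from $[-\pi R,\pi R]^n$, and call the result $\tilde t_\delta$. The two functions differ only where $|w|\ge\pi R$, so

$$|\tilde t_\delta-t_\delta|\le\tfrac\eta2\min(|w|^3,|w|).$$

The trigonometric polynomial $\zeta(w):=\big(\sum_i\sin^2(w_i/(2R))\big)^2$ has the same period. It is positive for $\frac12\le|w|\le2$, and it is at most $n^2\min(|w|^3,|w|)$. The quotient $\tilde t_\delta/\zeta$, taken as zero where $\tilde t_\delta=0$, is bounded and Lipschitz with constants $C$.

Convolve this quotient in $(a,w)$ with a fixed Schwartz function of integral one whose Fourier transform has compact support. If that function is concentrated enough, the uniform error is at most $\eta/(2n^2)$. Multiplication by $\zeta$ then gives a function within $\eta\min(|w|^3,|w|)$ of $t_\delta$.

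This function is periodic in $w$ and has bandwidth $C$. So it is a trigonometric polynomial in $w$ with frequencies in a fixed finite set $W$. Its coefficients are functions of $a$ that are bounded by $C$ and have bandwidth $C$. Enlarge $W$ to contain the frequencies of all products $\sin w_i\sin w_j$, and put $e_\delta(x):=(e^{\mathrm i\omega^*x/\delta})_{\omega\in W}$.

Now undo the scaling, and move the factors $e^{-\mathrm i\omega^*a/\delta}$ into the coefficients. We obtain vectors $\gamma_\delta(a)$ such that, for $a,x\in X$,

$$\Big|T(a,y)-\sum_\delta\delta^2\gamma_\delta(a)\cdot e_\delta(x)\Big|\le\eta\sum_\delta\min(|y|^3/\delta,\ |y|\delta)\le4\eta|y|^2.\tag{9}$$

For a suitable $\Lambda\ge4$ we have $|\gamma_\delta|\le\Lambda$, and both $\gamma_\delta$ and $e_\delta$ have bandwidth $\Lambda/\delta$.

**(2) Superposition.** Let $J\ge2$ be an integer, to be chosen last, and put $\tau:=2^{-J/2}$. No constant $C$ will depend on $J$. Split the scales into $J$ sequences of ratio $\tau^2$. Consider one sequence $\delta_1>\delta_2>\cdots$, with associated functions $\gamma_l,e_l$.

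In step (4) we choose corrections $\kappa_l$ recursively so that

$$\tilde\gamma_l:=\gamma_l+\kappa_l\quad\text{is bounded by }2\Lambda\text{ and has bandwidth }\Lambda/\delta_l.\tag{10}$$

Let the subscript $<l$ denote a partial sum over the indices below $l$, and define

$$E:=\sum_l\delta_l^{3/2}e_l,\qquad c:=\sum_l\delta_l^{1/2}\tilde\gamma_l,\qquad\vartheta:=-\sum_l\delta_l^{3/2}c_{<l}\cdot e_l.$$

The series converge absolutely, and $E$ does not depend on $T$. Multiplying out gives

$$\vartheta(x)+c(a)\cdot E(x)=\sum_l\big[\delta_l^2\tilde\gamma_l(a)\cdot e_l(x)+Y_l(a,x)\big],\tag{11}$$

where the interference terms are

$$Y_l:=\delta_l^{3/2}\,[c_{<l}(a)-c_{<l}(x)]\cdot e_l(x)+\delta_l^{1/2}\,\tilde\gamma_l(a)\cdot E_{<l}(x).$$

**(3) The interference.** Assume (10) up to index $l$. Bernstein's inequality and geometric summation give

$$|\nabla^ic_{<l}|\le C\tau\delta_l^{1/2-i}\quad(i=1,2,3),\qquad|\nabla^iE_{<l}|\le C\tau\delta_l^{3/2-i}\quad(i=2,3).$$

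Moreover, $E_{<l}$ and $\nabla E_{<l}$ are bounded by $C$, and

$$|\nabla E_{<l}(x)-\nabla E_{<l}(a)|\le C\sum_m\min(\delta_m^{1/2},|y|\delta_m^{-1/2})\le C|y|^{1/2}.$$

Let $\bar Y_l$ be $Y_l$ minus its linear Taylor polynomial in $x$ at $x=a$. These polynomials have coefficients $O(\delta_l^{1/2})$, so they sum to an affine function of $x$ for each $a$. Put $D_l(a):=\frac12\nabla_x^2Y_l(a,a)$.

The $x$-derivatives of orders $i=2,3$ of both summands of $Y_l$ are bounded by $C\tau\delta_l^{2-i}$. For the first summand this holds when $|y|\le\delta_l$, and for the second it holds everywhere. Also, for all $y$, the two summands contribute at most $C\tau\delta_l|y|$ and $C\delta_l^{1/2}|y|^{3/2}$ to $|\bar Y_l|$. Hence $\|D_l\|\le C\tau$, and

$$\begin{aligned}|\bar Y_l-y^*D_ly|&\le C\tau|y|^3/\delta_l&&\text{if }|y|\le\delta_l,\\|\bar Y_l|&\le C\tau|y|^2&&\text{for all }y,\\|\bar Y_l|&\le C\delta_l^{1/2}|y|^{3/2}&&\text{if }|y|\ge\delta_l.\end{aligned}\tag{12}$$

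**(4) Correction.** The quadratic terms $y^*D_ly$ are small, but their sum over $l$ need not be bounded. We cancel each of them at the next scale. Put $\kappa_1:=0$, and define $\kappa_{l+1}$ by

$$\kappa_{l+1}(a)\cdot e_{l+1}(x)=-\sum_{i,j}D_l(a)_{ij}\,\sin\frac{y_i}{\delta_{l+1}}\,\sin\frac{y_j}{\delta_{l+1}}.$$

Then $|\kappa_{l+1}|\le C\tau\le\Lambda$ for large $J$. The entries of $D_l$ are sums of products of two functions of bandwidth $\Lambda/\delta_l$. Hence $\kappa_{l+1}$ has bandwidth $(2\Lambda\tau^2+2)/\delta_{l+1}\le\Lambda/\delta_{l+1}$. This proves (10) by induction.

Let $Z_l:=\bar Y_l+\delta_{l+1}^2\kappa_{l+1}(a)\cdot e_{l+1}(x)$. The added term is bounded by $C\tau\min(|y|^2,\delta_{l+1}^2)$. For $|y|\le\delta_{l+1}$ it differs from $-y^*D_ly$ by at most $C\tau|y|^3/\delta_{l+1}$.

All $Z_l$ vanish at $y=0$. For $y\ne0$, let $j$ be the first index with $\delta_j<|y|$. By (12),

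$$|Z_l|\le C|y|^2\cdot\begin{cases}\tau|y|/\delta_{l+1},&l\le j-2,\\\tau,&l=j-1,\,j,\\\tau^{\,l-j},&l\ge j+1.\end{cases}$$

Thus $\sum_l|Z_l|\le C\tau|y|^2$. Up to this error and an affine function of $x$, the left side of (11) equals $\sum_l\delta_l^2\gamma_l(a)\cdot e_l(x)$.

**(5) Conclusion.** Let the lifting consist of $x$ and the real and imaginary parts of the $J$ maps $E$. Let $\theta$ be the real part of the sum of the $J$ functions $\vartheta$. By (9), the total error is at most $(4\eta+CJ2^{-J/2})|y|^2$. A sufficiently large $J$, depending only on $n$ and $\eta$, completes the proof. □

**4.2. The Uniformly Convex Case.** We apply Lemma 7 to the smallest Taylor remainder that a leaf can produce.

**Theorem 3.** *Every $f\in\mathcal P(n,0,\mu)$ has an exact reformulation whose dimension depends only on $n$ and $\mu$. In particular, it is independent of the number of leaves and of the control dimensions.*

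*Proof.* For a function $g$ with $\|\nabla^2g\|\le1$, let

$$B_g(a,y):=g(a+y)-g(a)-\nabla g(a)^*y.$$

Then $|B_g|\le\frac12|y|^2$, $|\nabla_yB_g|\le|y|$ and $|\nabla_aB_g|\le2|y|$, so $B_g$ is a kernel. Let $T_k$ be the pointwise infimum of $B_{Q_k}$ over all recourse functions of leaf $k$. This is again a kernel.

The recourse functions of different leaves can be chosen independently. By Lemma 1 and (C3), every choice gives $\nabla^2Q\ge\mu I$. Taking infima, we obtain

$$B_{\phi_0}+\sum_k p_kT_k\ge\tfrac\mu2|y|^2.\tag{13}$$

Take the lifting of Lemma 7 with $\eta:=\mu/20$, and add the component $|x|^2$. Let $\theta_k$ and $\ell_{k,a}$ be the functions obtained for $T_k$. Given $(a,u)\in\Omega$, put

$$R_k:=B_{Q_k}(a,y)-\theta_k(x)-\ell_{k,a}(x)+\tfrac\mu4|y|^2.$$

Then $R_k\in Q_k-\theta_k+\mathcal L$, and

$$0\le B_{Q_k}-T_k\le R_k\le B_{Q_k}-T_k+\tfrac\mu2|y|^2.$$

By (13), $\sum_k p_kR_k\le B_{\phi_0}+\sum_k p_kB_{Q_k}=F$. Lemma 4 applies with $\varepsilon=0$. □

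*Remark.* For $n\ge2$, the dimension in Theorem 3 must grow at least like $\mu^{-\lfloor n/2\rfloor/2}$ as $\mu\to0$. Let $\mu\le1/2$, take the example of Theorem 1(a) with $r=\lfloor n/2\rfloor$, $\varepsilon=n\mu/2$ and large $s$, and add $\frac\mu2|x|^2$ to $\phi_0$. The result lies in $\mathcal P(n,0,\mu)$. Each of its exact reformulations has accuracy $\varepsilon$ for the original example.

## 5. OTHER CONVEXIFICATION APPROACHES

**5.1. Shifting Terms.** Griewank and Toint [6] shift quadratic terms among the elements of a partially separable function to make them locally convex. In the sparse case they show that this always works precisely for the patterns that can be factorized without fill-in. Verschueren et al. [12] give a related procedure for quadratic programs in optimal control.

The pattern of (1) causes no fill-in. Nevertheless, Theorem 1(b) shows that convexity on the whole domain may require $s-1$ additional root variables. Theorem 3 provides a global counterpart of the local theory under (C1), (C2) and $H\ge\mu I$.

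Nie et al. [9] characterize tightness of sparse moment relaxations by polynomial shifts that make each element certifiably nonnegative. Condition (7) is of the same kind. Here, however, the shifts $\theta_k$ must serve all tangent planes of $f$ at once, and only a part in the finite-dimensional space $\mathcal L$ may vary.

**5.2. Discretization.** The case $r=n$ of Theorem 2 is ordinary discretization of the state with mesh width of order $\sqrt\varepsilon$. Bienstock and Muñoz [3] use discretization to obtain linear formulations of polynomial programs of bounded treewidth. Faenza, Muñoz, and Pokutta [5] prove treewidth-based lower bounds on the size of linear and semidefinite formulations. Such bounds count constraints or matrix orders, so they do not limit reformulations with arbitrary convex node costs.

**5.3. Discussion.** Several devices used above are borrowed. Counting sign patterns to bound a dimension goes back to Warren [13] and to Alon, Frankl, and Rödl [1]. The active cubes in Lemma 6 follow Whitney's decomposition [14]. Coloring cubes and letting separated scales share coordinates are ideas of Assouad [2]. Correcting an error at a higher frequency is in the spirit of Nash [8].

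## 6. CONCLUSIONS

On a fixed tree, incoming control is strictly more expressive than the other two formulations when costs are not quadratic. For $n\ge2$ and scalar controls, the transformation of [11, Theorem 3] is optimal in the worst case up to one variable. Under (C1)–(C3), its dependence on the number of successors disappears if the reduced objective is uniformly convex or if an error is tolerated. In the latter case the optimal dimension has order $\min(s,\varepsilon^{-r/2})$ for $1\le r\le n/2$ and $\mu\le1/8$.

Three questions remain open. For $r>n/2$ and $n\ge2$, we only know that the exponent of $1/\varepsilon$ lies between $\lfloor n/2\rfloor/2$ and $r/2$. The best dependence on $\mu$ in Theorem 3 is also unknown. Finally, our upper bounds concern dimension only. The node costs are convex envelopes, and we make no claim about the effort of evaluating them.
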